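\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Eb}{\bar E}

\title{Uniform Root-$n$ Inference on the Area Between Survival Curves: Two Designed Inspections per Subject Suffice, One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area between two survival curves (ABC) can be estimated at rate $n^{-1/2}$ from right-censored data. We determine how far this extends to events that are detected only at inspections. The investigator chooses the inspection times and may randomize them, and risks are taken in the worst case over all pairs of survival functions. With one inspection per subject, the minimax mean squared error over all sequential designs is asymptotically $\log n/(3\sqrt{2\pi e}\,n)$. With two inspections, a randomized schedule drawn before the study attains the order $1/n$. In contrast, estimating the difference of the curves at rate $n^{-1/2}$ in $L^1$ requires at least a constant times $(\log n)^2$ inspections per subject. For a fixed margin, equivalence tests that keep their level on the whole null hypothesis have optimal separation $\sqrt{\log n/n}$ with one inspection and $n^{-1/2}$ with two.
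\end{abstract}

\section{Introduction}

When hazards are not proportional, two treatments can be compared through the area between their survival curves. Unlike the difference of restricted mean survival times (RMST), this area vanishes only if the curves agree. Lin and Xu (2010) and Liu et al.\ (2020) used it to test equality, and Bastian et al.\ (2024) introduced equivalence tests for the area between regression curves. Mack, M\"ollenhoff and Dobler (2026) developed root-$n$ confidence intervals and equivalence tests for the ABC under right-censoring. They apply a directional delta method to the Kaplan--Meier process, and they allow the curves to coincide on an interval.

Their model requires every uncensored event time to be recorded exactly. One endpoint of their application, progression-free survival, shows why this can be restrictive: progression is seen only when the patient is examined. For the RMST difference this does not affect the rate, since one inspection at a uniformly distributed time gives an unbiased estimator with variance at most $1/n$. We ask how many inspections the ABC needs.

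Earlier work points in two directions. With independent inspection times, a survival function is estimated from current status data at rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). In white noise, an $L^1$-norm is only logarithmically easier to estimate than the signal (Lepski et al., 1999; see also Cai and Low, 2011). If many subjects share an inspection time, however, the ABC becomes a nested expectation. Multilevel Monte Carlo then gives mean squared error $O((\log n)^2/n)$ (Giles, 2015). It gives $O(1/n)$ under a margin condition that excludes partially equal curves (Bujok et al., 2015; Haji-Ali and Spence, 2023).

Closest to our one-inspection problem is the adaptive sampling of an unstructured population of coins or arms (Lee and Valiant, 2021; Wang et al., 2022). The preprint \emph{Where curvature matters in adaptive estimation of nested expectations} (arXiv:2612.50848) finds orders of minimax costs in that setting by perturbing at several scales, and it cites earlier results for the absolute value. We have not consulted the latter and do not claim a logarithmic order for unstructured populations as new.

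We obtain three results that are, to our knowledge, new. First, we find the minimax risk for one inspection including its constant. The factor $(2\pi e)^{-1/2}$ comes from an optimal stopping problem, and the factor $1/3$ from the monotonicity of survival functions. Second, we remove the logarithm with a second inspection, without adaptivity or a margin condition. Third, we show that no bounded number of inspections does the same for the curves. Root-$n$ inference on the ABC thus extends to observation schemes in which no estimator of the curves has uniform root-$n$ risk.

Section 2 introduces the designs, Section 3 states the results and Section 4 describes the procedures. Section 5 discusses limitations. All proofs are in the appendix.

\section{Notation}

We rescale time so that the terminal time is $1$. For survival functions $S_1,S_2$, which need not be continuous, let
\[
f=S_1-S_2,\qquad \Delta=\int_0^1|f(t)|\,dt .
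\]
The total variation of $f$ is at most $2$. For a margin $\varepsilon\in(0,1)$, the equivalence problem is
\begin{equation}\label{hyp}
H_0:\Delta\ge\varepsilon\quad\text{versus}\quad H_1:\Delta<\varepsilon .
\end{equation}

A \emph{$k$-inspection design} enrols at most $n$ subjects one after another. Each is assigned a group $j\in\{1,2\}$ and times $t_1,\dots,t_k\in[0,1]$. These choices may depend on auxiliary randomization and on the outcomes of all earlier subjects. Given the past and these choices, the subject's event time $T$ has survival function $S_j$, and we observe $\ind\{T>t_1\},\dots,\ind\{T>t_k\}$. The design is \emph{planned} if the choices depend on the auxiliary randomization only. The minimax risk is
\[
R_{n,k}=\inf\ \sup_{S_1,S_2}E(\hat\Delta-\Delta)^2,
\]
where the infimum runs over all $k$-inspection designs and all estimators. We write $c_*=(2\pi e)^{-1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

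\section{Limits of Asymptotic Inference}

Our main result concerns a single inspection.

\begin{theorem}\label{main}
As $n\to\infty$,
\[
R_{n,1}=\frac{1+o(1)}{3\sqrt{2\pi e}}\cdot\frac{\log n}{n}.
\]
\end{theorem}

The loss already occurs for small smooth perturbations of partially equal curves. Under right-censoring, such curves change the limit law of the ABC statistic but not its rate.

\begin{theorem}\label{local}
Let $S_1^0,S_2^0$ coincide on a closed interval $I\subset[0,1]$ of length $|I|>0$. Suppose that on $I$ they have a continuous, strictly negative derivative and take values in $[\kappa/2,1-\kappa/2]$, where $\kappa>0$. For $\delta>0$, let $\mathcal U_\delta$ consist of all pairs of survival functions $(S_1^0+g,S_2^0-g)$ with $g\in C^\infty$ supported in $I$ and $\|g\|_\infty+\|g'\|_\infty\le\delta$. Then, with the infimum over all one-inspection designs and estimators,
\[
\liminf_{n\to\infty}\frac n{\log n}\,\inf\ \sup_{\mathcal U_\delta}E(\hat\Delta-\Delta)^2\ \ge\ \frac{\kappa^2|I|^2}{3\sqrt{2\pi e}} .
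\]
\end{theorem}

A second inspection restores the rate of exactly observed data.

\begin{theorem}\label{two}
For all $n\geq1$ and $k\ge2$ we have $c/n\le R_{n,k}\le C/n$. A planned, randomized two-inspection design attains the upper bound.
\end{theorem}

The next theorem shows that this cannot be deduced from a risk bound for the curves.

\begin{theorem}\label{curve}
Let $n\ge16$.
\begin{enumerate}
\item[(a)] For every $k\ge1$, every $k$-inspection design and every estimator $\hat f$,
\[
\sup_{S_1,S_2}E\int_0^1|\hat f(t)-f(t)|\,dt\ge\frac{c\log n}{\sqrt{kn}} .
\]
\item[(b)] For $k=2$, a planned design achieves a worst-case risk of at most $C\log n/\sqrt n$.
\end{enumerate}
\end{theorem}

For the testing problem \eqref{hyp}, fix $0<\alpha<\beta<1$. Consider $k$-inspection designs and tests whose rejection probability is at most $\alpha$ everywhere on $H_0$. Let $\rho_{n,k}$ be the infimum of all $\rho>0$ for which one of them has power at least $\beta$ whenever $\Delta\le\varepsilon-\rho$.

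\begin{theorem}\label{test}
As $n\to\infty$, with constants depending on $\alpha,\beta,\varepsilon$ only,
\begin{enumerate}
\item[(a)] $\rho_{n,1}\asymp\sqrt{\log n/n}$,
\item[(b)] $\rho_{n,k}\asymp n^{-1/2}$ for $k\ge2$.
\end{enumerate}
\end{theorem}

\section{Optimal designs}

Throughout this section $n$ is large.

\subsection{Two inspections}\label{sec:two}

Let $J=\lceil\frac12\log_2n\rceil$ and $\mathcal G_J=\{i2^{-J}:1\le i\le2^J\}$. For $j=J,\dots,1$, split $\mathcal G_j$ into pairs of neighbours. Form $\mathcal G_{j-1}$ by keeping one point of each pair, chosen by independent fair coins.

Each grid $\mathcal G_j=\{t_1<\dots<t_{2^j}\}$ receives its own subjects. Its cells are $[0,t_1]$, $(t_1,t_2]$, and so on. For $h=0,\dots,j$, merge consecutive cells into $2^h$ blocks of $2^{j-h}$ cells. With $n_j=n2^{-j/2}/24$, inspect $\lfloor n_j2^{-h}\rfloor$ new subjects per group at the two endpoints of each block, and record the fraction with an event in the block. By the binary expansion of $i$, the interval $[0,t_i]$ is a disjoint union of at most one block per level $h$. Adding their fractions estimates $1-S_1(t_i)$ and $1-S_2(t_i)$, and hence gives an unbiased estimator $\hat f_j$ of $f$ on $\mathcal G_j$. This dyadic scheme is familiar from private counting (Dwork et al., 2010).

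With $A_j(g)=2^{-j}\sum_{t\in\mathcal G_j}|g(t)|$, our estimator is the multilevel sum
\begin{equation}\label{est2}
\hat\Delta=A_0(\hat f_0)+\sum_{j=1}^J\big\{A_j(\hat f_j)-A_{j-1}(\hat f_j)\big\}.
\end{equation}
The absolute value biases both averages in a bracket, but by the same amount. Noisy estimates therefore suffice on the fine grids.

\begin{remark}
Suppose that subjects drop out independently of their event times, that attendance is recorded, and that they remain until time $1$ with probability at least a known $\gamma>0$. Run the design with $\lfloor\gamma n/3\rfloor$ in place of $n$. For a block that needs $M$ subjects, recruit $\lceil2M/\gamma\rceil$ and use the first $M$ who attend both inspections. By Chernoff's bound this fails with probability at most $e^{-M/4}$, and $M\ge c(\gamma n)^{1/4}$. The estimator clipped to $[0,1]$ thus keeps the risk $O(1/n)$.
\end{remark}

\subsection{One inspection}\label{sec:one}

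A \emph{toss} at time $t$ assigns a new subject to a group by a fair coin and inspects it at $t$. The result is $+1$ if the subject is event-free in group 1 or has had the event in group 2, and $-1$ otherwise. Its mean is $f(t)$. A \emph{cluster} is a sequence of tosses at a common time. We write $X_j$ for its partial sums and $\bar\xi_l=2^{-l}X_{2^l}$. The expectation $E_x$ refers to tosses with mean $x$, and $\Eb=\int_0^1E_{f(t)}\,dt$.

Fix a small $\eta>0$ and a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put $Q=(\log\log n)^2$, $\lambda_l=(Q2^{-l})^{1/2}$ and
\[
\psi_l(y)=|y|\chi(|y|/\lambda_l),\qquad \chi_l(y)=\chi(|y|/\lambda_l)-\chi(|y|/\lambda_{l-1}),\qquad h_l(y)=|y|\chi_l(y).
\]
Then $\chi_l\ge0$ and $\sum_l\chi_l\le1$, and $\chi_l$ vanishes unless $\lambda_l\le|y|\le3\lambda_l$. Let $\bar\xi',\bar\xi''$ be the means of the two halves of the first $2^l$ tosses, and let
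\[
e_l=\psi_{l-1}(\bar\xi_l)-\tfrac12\psi_{l-1}(\bar\xi')-\tfrac12\psi_{l-1}(\bar\xi'')
\]
be the antithetic difference of Bujok et al.\ (2015). Set $l_0=\lfloor(\frac23-\eta)\log_2n\rfloor$ and $l_1=\lfloor\log_2(n/\sqrt{\log n})\rfloor$. All sums over $l$ run over $l_0<l\le l_1$. Since $|E_x\psi_{l_1}(\bar\xi_{l_1})-|x||\le3\lambda_{l_1}$, telescoping gives
\begin{equation}\label{dec}
\Delta=\underbrace{\Eb\psi_{l_0}(\bar\xi_{l_0})}_{\Theta_0}+\underbrace{\sum\nolimits_l\Eb e_l}_{\Theta_e}+\underbrace{\sum\nolimits_l\Eb h_l(\bar\xi_l)}_{\Theta_h}+o\big(\sqrt{\log n/n}\big).
\end{equation}
With $3\eta n$ subjects, Lemma~\ref{planned} estimates $\Theta_0$ and $\Theta_e$ with negligible error and provides a reserve estimator of $\Theta_h$. The main estimator of $\Theta_h$ is built in three steps. All its clusters have independent uniform times.

\paragraph{Pilot.} Let $\ell=(\frac13+2\eta)\log n$, and let $u(x)$ be $1-\log(nx^2)/\ell$ clipped to $[0,1]$, with $u(0)=1$. Take $\lceil\log n\rceil$ clusters of $\lceil n/\log^2n\rceil$ tosses. Let $\hat F$ be the empirical law of the values of $u$ at the cluster means. With independent $U\sim\hat F$ and $U'$ uniform on $[0,\eta]$, define, for the given pilot,
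\[
a_0(s)=\frac1{\eta+P(U+U'>s)},\qquad a(s)=Ea_0(s+U').
\]

\paragraph{Screening.} The constants $r>1$, $H\in\mathbb N$, $c_H$ and $C_1$ are specified in Appendix~\ref{app:up}. The \emph{scales} are the integers $m=\lceil r^s\rceil$, $s\in\mathbb N$, in $[n^{2/3-2\eta},2^{l_1}]$. Put $u_m=u(m^{-1/2})$ and
\[
B=\frac{(1-C_1\eta)\,n\log r}{\ell\,c_H}.
\]
For each scale $m$, start $\lceil Ba(u_m)/m\rceil$ clusters and run each as follows.
\begin{enumerate}
\item[(i)] Toss $m$ times and stop if $|X_m|>2\sqrt m$.
\item[(ii)] Stop at the first $j\in[m,Hm]$ with $|X_j|\le\sqrt j$.
\item[(iii)] After toss $Hm$, take batches of sizes $2^qHm$, $q=0,1,\dots$. Stop after the first batch whose own mean is at most $(Hm)^{-1/2}$ in modulus.
\end{enumerate}
In any case, stop after $\min(\lfloor Q^2m\rfloor,2^{l_1})$ tosses.

\paragraph{Weighting.} Let $N_i$ be the length of cluster $i$, and think of its tosses as continuing unobserved after $N_i$. Given $\bar\xi_{i,l}$, the first $2^l$ tosses are in uniformly random order. Hence, for the given pilot,
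\[
\mathcal N_l(y)=\sum_iP(N_i\ge2^l\mid\bar\xi_{i,l}=y)
\]
does not depend on $S_1,S_2$. Weights of this kind go back to Girshick et al.\ (1946); see also Lee and Valiant (2021). We put
\[
\hat\Theta_h=\sum_iY_i,\qquad Y_i=\sum_l\ind\{N_i\ge2^l\}\frac{h_l(\bar\xi_{i,l})}{\mathcal N_l(\bar\xi_{i,l})}.
\]
If the screening calls for more than $(1-4\eta)n$ subjects, we abandon it and use the reserve estimator.

\section{Conclusion and Discussion}

The ABC distinguishes curves that the RMST difference cannot, and in terms of uniform rates this costs exactly one more inspection per subject. The curves themselves need far more. Since $3\sqrt{2\pi e}\approx12.4$, Theorem~\ref{main} also shows that the unavoidable loss with one inspection grows very slowly.

Our bounds concern worst-case risks and uniform levels. They do not conflict with pointwise limit theorems under right-censoring. The upper bounds use freely chosen, randomized inspection times, and the design for Theorem~\ref{main} needs earlier outcomes before later subjects are scheduled. The constants in Theorem~\ref{two} are not optimized, and we make no claim about performance at the sample sizes of typical trials. It remains open whether two inspections attain the minimax constant of exactly observed data.

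\appendix
\section{Proofs}

Unless stated otherwise, $\eta$ is small and fixed, and $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. They are uniform in the survival functions and may depend on $\eta$, as may the constant $C'$.

\subsection{The square-root boundary}

Both halves of Theorem~\ref{main} rest on the function $v=v_0+v_1$, where
\[
v_0(z)=(|z|-1)_+^2,\qquad v_1(z)=\int_1^\infty(|z|-y)_+^2\,e^{(y^2-1)/2}\,dy .
\]
Put $V(t,w)=t\,v(w/\sqrt t)$ with $V(0,0)=0$, and define $V_0,V_1$ likewise. With $z=w/\sqrt t$,
\[
(\partial_t+\tfrac12\partial_w^2)\{t\,g(w/\sqrt t)\}=\mathcal Lg(z),\qquad \mathcal Lg=\tfrac12g''-\tfrac z2g'+g .
\]
For $z>1$ we have $\mathcal Lv_0=2-z$ and $\mathcal Lv_1=\int_1^z\{1-y(z-y)\}e^{(y^2-1)/2}dy=z-1$. Therefore
\begin{equation}\label{gen}
\mathcal Lv_1=(|z|-1)_+\ \text{ on }\mathbb R,\qquad \mathcal Lv=1\ \text{ for }|z|>1 .
\end{equation}
For $\Gamma\ge1$ let $w_\Gamma(z)=\int_\Gamma^\infty\cosh(yz)e^{-y^2/2}y^{-3}dy$. As $|z|\to\infty$, Laplace's method gives $v(z)\sim2|z|^{-3}e^{(z^2-1)/2}$ and $w_\Gamma(z)\sim\sqrt{\pi/2}\,|z|^{-3}e^{z^2/2}$. Hence
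\begin{equation}\label{ratio}
v(z)/w_\Gamma(z)\to4c_* .
\end{equation}

\begin{lemma}\label{drift}
Let $\xi$ be a fair sign, $m\ge1$ and $|w|\le m$. Then
\[
EV(m+1,w+\xi)\le V(m,w)+1+2m^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $z=w/\sqrt m$. The derivative $\partial_wV_0$ is $2$-Lipschitz in $w$, and $\partial_tV_0=-(|w|/\sqrt t-1)_+$. Since $|w|\le m$,
\[
EV_0(m+1,w+\xi)\le V_0(m+1,w)+1\le V_0(m,w)+1-(|z|-1)_++\tfrac12m^{-1/2}.
\]
The function $g=V_1(m+1,\cdot)$ has a convex second derivative. The derivative of $s\mapsto g(w+\sqrt s)+g(w-\sqrt s)$ is the average of $g''$ over $[w-\sqrt s,w+\sqrt s]$, so this map is convex. For a standard Brownian motion $W$, Jensen's inequality gives $Eg(w+\xi)\le Eg(w+W_1)$; compare Eaton (1970). By It\^o's formula, Fatou's lemma and \eqref{gen},
\[
Eg(w+W_1)-V_1(m,w)\le\int_0^1E\Big(\frac{|w+W_s|}{\sqrt{m+s}}-1\Big)_+ds\le(|z|-1)_++m^{-1/2}.
\]
Add the two bounds.
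\end{proof}

The next lemma analyses the Brownian version of steps (i) and (ii). Such boundaries were studied by Breiman (1967) and Shepp (1967). Let $W$ have drift $\zeta$ under $\mathbb P_\zeta$. Put $\sigma=1$ if $|W_1|>2$, and $\sigma=\inf\{t\ge1:|W_t|\le\sqrt t\}$ otherwise. For $H\ge2$ let
\[
c_H=\mathbb E_0(\sigma\wedge H),\qquad p_H(\zeta)=\mathbb P_\zeta(\sigma>H).
\]

\begin{lemma}\label{brown}
We have $Hp_H(0)\le6$ and $c_H\to\infty$ as $H\to\infty$. For each $\Gamma\ge1$,
\[
\liminf_{H\to\infty}\frac1{c_H}\int_{\Gamma/\sqrt H}^\infty\frac{p_H(\zeta)}{\zeta^3}\,d\zeta\ge\frac1{4c_*}.
\]
\end{lemma}

\begin{proof}
Optional stopping gives $\mathbb E_0[W_t^2-t;\sigma>t]=\mathbb E_0[W_1^2-1;\sigma>1]\in(0,3]$ for $t\ge1$. If $\mathbb E_0\sigma$ were finite, Wald's identity would make this number equal to $\mathbb E_0[W_\sigma^2-\sigma;\sigma>1]=0$. So $c_H\to\infty$.

On $\{\sigma>t\}$, survival until $2t$ requires $|W|$ to stay above $\sqrt t$. By the reflection principle, this has conditional probability at most $|W_t|/\sqrt t-1\le W_t^2/t-1$. Hence $tp_{2t}(0)\le3$.

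By \eqref{ratio}, $v\le C(1+w_1)$. For $t\in[1,H]$ this gives
\[
V(t,W_t)\le CH+C\int_{H^{-1/2}}^\infty\cosh(\zeta W_t)e^{-\zeta^2t/2}\zeta^{-3}d\zeta ,
\]
and the right side is an integrable martingale. We may therefore take expectations in It\^o's formula between $1$ and $\sigma\wedge H$. Since $V$ is nonnegative and vanishes on the boundary, \eqref{gen} yields
\[
c_H-1\le H\,\mathbb E_0[v(W_H/\sqrt H);\sigma>H].
\]
For each $\delta>0$, \eqref{ratio} gives $v\le(4c_*+\delta)w_\Gamma+C(\Gamma,\delta)$. The constant contributes at most $6C(\Gamma,\delta)$. By Girsanov's theorem and symmetry, $H\,\mathbb E_0[w_\Gamma(W_H/\sqrt H);\sigma>H]$ is the integral in the statement.
\end{proof}

\subsection{The lower bound for one inspection}

Put
\[
K=\lceil n^{1/3}\rceil,\quad x_-=\frac{\log^2n}{\sqrt n},\quad x_+=\frac1{K\log n},\quad L=\log\frac{x_+}{x_-}\sim\frac{\log n}6,\quad\theta_0=\frac{\log n}{\sqrt n}.
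\]
Let $\nu$ have density $1/(2L|x|)$ on $x_-<|x|\le x_+$. For $x\ge0$ let
\[
\Pi(x)=\{\eta^2+(1-\eta^2)\nu([-x,x])\}^{1/2}.
\]
Let $\mu$ be the symmetric law with $\mu([-x,x])=\Pi(x)$. It has an atom $\eta$ at $0$, and elsewhere the density $(1-\eta^2)/(2\Pi(|x|))$ with respect to $\nu$. For $|\theta|\le\theta_0$ define
\[
\mu_\theta=\mu+\theta\int(\delta_x-\delta_0)|x|^{-1}\nu(dx).
\]
Since $\theta_0/x_-\to0$, these are probability measures for large $n$, and $d\mu_\theta/d\mu\to1$ uniformly. Also $\int|x|\,d\mu_\theta=\int|x|\,d\mu+\theta$.

In the \emph{coin experiment}, $K$ coins have unobserved independent means $x_1,\dots,x_K\sim\mu_\theta$. A randomized sequential strategy makes at most $n$ tosses with values $\pm1$.

\begin{lemma}\label{info}
For large $n$, every strategy and all $|\theta|\le\theta_0$, the Fisher information for $\theta$ is at most $(1+C\eta)\,n/(2c_*L)$.
\end{lemma}

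\begin{proof}
We condition on the auxiliary randomization. For tosses $\xi_1,\dots,\xi_m$ of one coin with sum $X_m$, let
\[
\Lambda_m(x)=\prod_{j\le m}(1+x\xi_j),\qquad\Lambda_m=\int\Lambda_m(x)\,\mu_\theta(dx),\qquad\dot\Lambda_m=\int\frac{\Lambda_m(x)-1}{|x|}\,\nu(dx).
\]
The likelihood is proportional to the product of the $\Lambda$'s of the coins, so the score is the sum of their ratios $\dot\Lambda/\Lambda$. As the experiment proceeds, these ratios are martingales started at zero, and only one moves at each toss. They are therefore orthogonal.

Fix a coin and let $N$ be its number of tosses. Let $E_0$ refer to the experiment in which this coin is fair and the others are unchanged. Given the complete toss sequences of the other coins, $N$ is a bounded stopping time. The coin contributes $E_0[\dot\Lambda_N^2/\Lambda_N]$ to the information, and
\begin{equation}\label{EN}
EN=E_0[N\Lambda_N]=E_0\sum_{m<N}\Lambda_m .
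\end{equation}

\emph{Step 1: the cost.} Let $\Pi_m=\Pi(m^{-1/2})$ and $\Pi_0=1$. This sequence is nonincreasing and at least $\eta$. Changing $x$ by a factor $L$ changes $\Pi(x)^2$ by at most $\log L/L$. Hence, uniformly in $m\ge1$,
\begin{equation}\label{slow}
\Pi(L^{\pm1}m^{-1/2})=(1+o(1))\Pi_m .
\end{equation}
The symmetrized likelihood ratio satisfies
\begin{equation}\label{sym}
\tfrac12\{\Lambda_m(x)+\Lambda_m(-x)\}=(1-x^2)^{m/2}\cosh(X_m\operatorname{artanh}x)\ge1-mx^2 .
\end{equation}
Integration over $|x|\le1/(L\sqrt m)$ gives $\Lambda_m\ge(1-o(1))\Pi_m$. Now use \eqref{EN}, Lemma~\ref{drift}, $V(1,\pm1)=0$ and the monotonicity of $\Pi_m$ to get
\begin{equation}\label{cost}
\begin{split}
E_0[\Pi_NN]&\le(1+o(1))EN,\\
E_0[\Pi_NV(N,X_N)]&\le(1+o(1))EN+4E_0\sqrt N .
\end{split}
\end{equation}
In particular, $E_0N+E_0V(N,X_N)\le C'EN$.

\emph{Step 2: the score.} We have $w_\Gamma\le w_1$, and $w_\Gamma\to0$ locally uniformly as $\Gamma\to\infty$. By \eqref{ratio} we can fix $\Gamma$ with $4c_*w_\Gamma\le(1+\eta)v+\eta$ on $\mathbb R$. Let $1\le m\le n$, $z=X_m/\sqrt m$ and $V=mv(z)$. Write $\dot\Lambda_m=D_1+D_2$ with
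\[
D_1=\int_{|x|>\Gamma/\sqrt m}\Lambda_m(x)|x|^{-1}\nu(dx).
\]
For $|x|\le\min(x_+,\Gamma/\sqrt m)$, the left side of \eqref{sym} differs from $1$ by at most
\[
mx^2+\cosh(2xX_m)-1\le mx^2\cosh(2\Gamma z).
\]
Also $\int_{|x|>\Gamma/\sqrt m}|x|^{-1}d\nu\le\sqrt m/L$. Thus $|D_2|\le2\Gamma\sqrt m\cosh(2\Gamma z)/L$. Since $v$ grows faster than any exponential and $\Lambda_m\ge\eta/2$,
\[
D_2^2/\Lambda_m\le C'(m+V)/L^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{D_1^2}{\Lambda_m}\le\int_{|x|>\Gamma/\sqrt m}\frac{\Lambda_m(x)}{x^2}\,\frac{d\nu}{d\mu_\theta}\,\nu(dx),\qquad\frac{d\nu}{d\mu_\theta}=(1+o(1))\frac{2\Pi(|x|)}{1-\eta^2}\le3 .
\]
The range $|x|>L/\sqrt m$ contributes at most $9m\Lambda_m/L^2$. On the remaining range we use \eqref{slow} and $\Lambda_m(x)\le(1+o(1))e^{xX_m-mx^2/2}$, which holds because $nx_+^3\to0$. After the substitution $y=x\sqrt m$, that range contributes at most $(1+C\eta)2\Pi_m\,m\,w_\Gamma(z)/L$. As $(D_1+D_2)^2\le(1+\eta)D_1^2+(1+\eta^{-1})D_2^2$, we obtain
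\[
\frac{\dot\Lambda_m^2}{\Lambda_m}\le(1+C\eta)\frac{\Pi_m(V+\eta m)}{2c_*L}+C'\,\frac{m+V+m\Lambda_m}{L^2}.
\]

\emph{Step 3: summation.} By \eqref{EN} and \eqref{cost}, the coin contributes at most
\[
(1+C\eta)\frac{EN}{2c_*L}+\frac{C'\sqrt{EN}}L .
\]
Over all coins, the $EN$ sum to at most $n$, and the $\sqrt{EN}$ to at most $\sqrt{Kn}=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Take a smooth function $0\le\omega\le1$ supported in $(0,1)$ with $\int\omega\ge1-\eta$. Split $I$ into $K$ equal cells, and let $\omega_i$ be $\omega$ with its argument rescaled to cell $i$. Put $g=\frac\kappa2\sum_ix_i\omega_i$. Since $Kx_+\to0$, the pair $(S_1^0+g,S_2^0-g)$ lies in $\mathcal U_\delta$ for large $n$.

An inspection at a time $t$ in cell $i$ can be simulated from one toss $\xi$ of coin $i$: draw a Bernoulli variable with mean $S_1^0(t)\pm\frac\kappa2\omega_i(t)\xi\in[0,1]$, with the sign given by the group. Inspections outside $I$ need no toss. So every one-inspection design yields a strategy in the coin experiment.

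Let $\Delta^0$ be the area between $S_1^0$ and $S_2^0$, and let $\gamma=\kappa|I|\int\omega$. Then
\begin{equation}\label{target}
\Delta=\Delta^0+\frac\gamma K\sum_i|x_i|=\Delta^0+\gamma\int|x|\,d\mu+\gamma\theta+Z,\qquad EZ^2\le\frac{x_+^2}K\le\frac1n .
\end{equation}
Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Its Fisher information is $\pi^2/\theta_0^2=o(n/L)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk from below by the reciprocal of the sum of the prior information and the mean information of the data. It applies because, given the randomization, the sample space is finite and the likelihood is a positive polynomial in $\theta$. By Lemma~\ref{info}, every estimator of $\theta$ has Bayes risk at least $(1-C\eta)2c_*L/n$.

By \eqref{target} and the triangle inequality in $L^2$, every estimator of $\Delta$ has Bayes risk at least $(1-C\eta)\gamma^2c_*\log n/(3n)$ for large $n$. Let $\eta\to0$.
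\end{proof}

\subsection{The upper bound for one inspection}\label{app:up}

\begin{lemma}\label{levels}
Uniformly in $x\in[-1,1]$,
\[
\sum_l2^lE_xe_l^2\to0\qquad\text{and}\qquad\sum_l\big(E_x\{\chi_l(\bar\xi_l)-\chi_l(x)\}^2\big)^{1/2}\to0 .
\]
\end{lemma}

\begin{proof}
We have $|\psi_{l-1}'|\le C$ and $|\psi_{l-1}''|+|\chi_l'|\le C/\lambda_l$. Thus $|e_l|\le C(\bar\xi'-\bar\xi'')^2/\lambda_l$, and the terms of the two sums are at most $C/Q$ and $C/\sqrt Q$, respectively. We use these bounds for the at most six levels with $\lambda_l/2<|x|<4\lambda_l$.

At every other level, $\psi_{l-1}$ is affine and $\chi_l$ vanishes on $[x-\lambda_l/2,x+\lambda_l/2]$. By Hoeffding's inequality, $\bar\xi'$ or $\bar\xi''$ leaves this interval with probability at most $4e^{-Q/16}$. By $|e_l|\le C|\bar\xi'-\bar\xi''|$ and Cauchy--Schwarz, both terms are at most $Ce^{-Q/32}$. There are $O(\log n)$ levels, and $e^{-Q/32}\log n\to0$.
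\end{proof}

\begin{lemma}\label{planned}
With at most $3\eta n$ subjects, a planned design gives unbiased estimators of $\Theta_0$, $\Theta_e$ and $\Theta_h$ with variances $O(1/n)$, $o(\log n/n)$ and $O(Q\log n/n)$, respectively.
\end{lemma}

\begin{proof}
For each $l$, take $\lceil\eta n/(2^l\log_2n)\rceil$ clusters of length $2^l$ at independent uniform times, and average $e_l$ and $h_l(\bar\xi_l)$ over them. This uses at most $\eta n+2^{l_1+1}\le2\eta n$ subjects. The variance bounds for $\Theta_e$ and $\Theta_h$ follow from Lemma~\ref{levels} and $2^lh_l^2\le9Q\chi_l^2$.

For $\Theta_0$, let $\psi=\psi_{l_0}$ and $d=\lceil1/\eta\rceil$. Choose integers $0=s_0<\dots<s_d=l_0$ with gaps at most $\eta\log_2n$. Put $b_j(x)=E_x\psi(\bar\xi_{s_j})$. Then $|b_j-\psi|\le C2^{-s_j/2}$, and a monotone coupling of the tosses shows that $b_j$ is $C$-Lipschitz. We spend at most $\eta n/(d+1)$ subjects on each term of
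\[
\Theta_0=\int_0^1b_0(f(t))\,dt+\sum_{j=1}^d\int_0^1(b_j-b_{j-1})(f(t))\,dt .
\]
Single tosses at uniform times estimate the first term with variance $O(1/n)$.

For $j\ge1$, split $[0,1]$ into $M_j=\lfloor\eta n2^{-s_j}/(d+1)\rfloor$ equal strata. Place one cluster of length $2^{s_j}$ uniformly in each. For each cluster, subtract from $\psi(\bar\xi_{s_j})$ the average of $\psi$ over the means of its disjoint runs of length $2^{s_{j-1}}$. Given the time $t$, this difference has mean $(b_j-b_{j-1})(f(t))$ and variance at most $C2^{-s_j}$. As a function of $t$, the mean is bounded by $C2^{-s_{j-1}/2}$ and has total variation at most $C$. Its squared oscillations over the strata therefore sum to at most $C2^{-s_{j-1}/2}$. The average over the strata has variance at most
\[
C\,2^{-s_j}/M_j+C\,2^{-s_{j-1}/2}/M_j^2=O(1/n),
\]
because $2s_j-\frac12s_{j-1}\le\frac32l_0+\frac\eta2\log_2n\le\log_2n$.
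\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the lower bound, apply Theorem~\ref{local} with $I=[\delta,1]$, $\kappa=1-\delta$, and curves that fall linearly on $I$ from $(1+\delta)/2$ to $(1-\delta)/2$. Then let $\delta\to0$.

For the upper bound, let $\eta\le1/8$ and $\Gamma=1/\eta$. By Lemma~\ref{brown} there are $H$ and a compact interval $\mathcal Z=[\Gamma/\sqrt H,\Gamma']$ with
\[
c_H\ge\eta^{-2},\qquad\int_{\mathcal Z}p_H(\zeta)\zeta^{-3}d\zeta>(1-\eta)\frac{c_H}{4c_*}.
\]
Since $p_H$ is continuous, we can choose $r>1$ such that every geometric sequence $(\zeta_s)_{s\in\mathbb Z}$ with ratio $\sqrt r$ satisfies
\begin{equation}\label{riemann}
\sum_{s:\,\zeta_s\in\mathcal Z}\frac{p_H(\zeta_s)}{\zeta_s^2}\ge(1-\eta)\frac{c_H}{2c_*\log r}.
\end{equation}
Rounding the scales changes them only by a factor $1+o(1)$.

We also use Donsker's theorem for tosses with mean $\pm\zeta/\sqrt m$. Uniformly for bounded $\zeta$, the probability of passing (i) and (ii) is $p_H(\zeta)+o(1)$, and these steps take $m\{\mathbb E_\zeta(\sigma\wedge H)+o(1)\}$ tosses on average. Both limits are continuous in $\zeta$. The functionals involved are almost surely continuous, because Brownian motion crosses a smooth boundary immediately after hitting it.

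In Steps 1--4 the screening is run without the cap on its total size. Steps 2--4 are conditional on the pilot and uniform in it.

\emph{Step 1: the pilot.} The function $a$ takes values in $[1/2,1/\eta]$ and is $\eta^{-2}$-Lipschitz. Let $A(s)=\int_0^sa$. Since $U+U'$ has a continuous law, Jensen's inequality gives
\[
\int\frac{d\hat F}a\le E\frac1{a_0(U+U')}=\frac12+\eta .
\]
Moreover,
\[
\int A\,d\hat F\le E\int_0^{U+U'}a_0=\int_0^{1+\eta}a_0(s)P(U+U'>s)\,ds\le1+\eta .
\]
Let $F$ be the law of $u(f(t))$ for uniform $t$, and let $d_W$ be the Wasserstein-1 distance. We have $|u(x)-u(x')|\le2\ell^{-1}\log(1+\sqrt n|x-x'|)$. Replacing the pilot means by the true means thus moves $\hat F$ by $O(\log\log n/\log n)$ on average. Adding the sampling error gives $Ed_W(\hat F,F)=O((\log n)^{-1/2})$. Call the pilot good if $d_W(\hat F,F)\le\eta^3$. It is bad with probability $O((\log n)^{-1/2})$, and a good pilot satisfies
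\begin{equation}\label{good}
\int\frac{dF}a\le\frac12+5\eta,\qquad\int A\,dF\le1+2\eta .
\end{equation}

\emph{Step 2: the weights.} Let $y$ be a possible value of $\bar\xi_l$ with $\chi_l(y)\ne0$, so that $Q\le2^ly^2\le9Q$. Consider $m=\lceil r^s\rceil$ with $\zeta=|y|r^{s/2}\in\mathcal Z$. Then $m\asymp2^l/Q$. For large $n$, therefore, $m$ is a scale, $2^l\le Q^2m$ and $u_m=u(y)+o(1)$.

Given $\bar\xi_l=y$, the tosses are draws without replacement from an urn of size $2^l$ and mean $y$. With or without replacement, Chebyshev's inequality bounds the probability that batch $q$ in (iii) calls for a stop by
\[
4/(2^qHmy^2)\le4\cdot2^{-q}\Gamma^{-2}.
\]
For an urn with two colours, the laws of $j$ draws with and without replacement differ by at most $4j/2^l$ in total variation (Diaconis and Freedman, 1980). For fixed $q_0$ we may thus treat the tosses up to the end of batch $q_0$ as independent, with error $o(1)$. The later batches that end before toss $2^l$ call for a stop with probability at most $2^{-q_0}$. As $q_0$ is arbitrary and $8\Gamma^{-2}\le\eta$,
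\[
P(N_i\ge2^l\mid\bar\xi_{i,l}=y)\ge(1-\eta)p_H(\zeta)-o(1)
\]
for each cluster of scale $m$. Sum over the boundedly many such scales, using $1/m=(1+o(1))y^2/\zeta^2$ and \eqref{riemann}. With $a_l=a(u(\lambda_l))$ and $D=2c_*\ell/n$, this gives
\begin{equation}\label{weights}
\mathcal N_l(y)\ge(1-C\eta)\,a_l\,y^2/D .
\end{equation}

\emph{Step 3: the variance.} By \eqref{weights}, $\mathcal N_l$ is positive wherever $h_l$ is nonzero. All $\bar\xi_{i,l}$ have the same law, so $\hat\Theta_h$ is unbiased. Its variance is at most $\int_0^1\sum_iE_{f(t)}Y_i^2\,dt$. Minkowski's inequality, the definition of $\mathcal N_l$ and \eqref{weights} give
\[
\Big(\sum_iE_xY_i^2\Big)^{1/2}\le\sum_l\Big(E_x\frac{h_l(\bar\xi_l)^2}{\mathcal N_l(\bar\xi_l)}\Big)^{1/2}\le(1+C\eta)\sqrt D\sum_l\Big(\frac{E_x\chi_l(\bar\xi_l)^2}{a_l}\Big)^{1/2},
\]
where $0/0=0$. By Lemma~\ref{levels}, the last sum is $\sum_la_l^{-1/2}\chi_l(x)+o(1)$. This is at most $a(u(x))^{-1/2}+o(1)$, because $a_l=a(u(x))+o(1)$ whenever $\chi_l(x)\neq0$. So the variance is $O(\log n/n)$ for every pilot. For a good pilot, \eqref{good} bounds it by
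\[
(1+C\eta)\frac D2\le(1+C\eta)\frac{c_*\log n}{3n}.
\]

\emph{Step 4: the number of subjects.} Consider a cluster of scale $m$, mean $x$ and length $N$, and let $\zeta=|x|\sqrt m$. We distinguish three ranges.

If $\zeta\le1/(2\sqrt H)$, Hoeffding's inequality shows that batch $q$ is passed with probability at most $2\exp(-2^q/8)$. Step (iii), if reached, then takes at most $CHm$ tosses on average. Since $Hp_H(0)\le6$, there is $\zeta_0\in(0,1)$, depending on $H$, such that $E_xN\le(c_H+C)m$ for $\zeta\le\zeta_0$ and large $n$. In this range $u_m\le u(x)$.

If $\zeta\ge Q$, step (i) is passed with probability at most $4/Q^2$, so $E_xN\le5m$. For each $x$, only $O(\log Q)$ scales have $\zeta_0<\zeta<Q$, and for these $N\le Q^2m$.

Rounding up the numbers of clusters costs at most $\sum_m\min(Q^2m,2^{l_1})=O(2^{l_1}\log Q)=o(n)$ subjects. The points $u_m$ lie in $[0,1]$ and have spacing $(1+o(1))\log r/\ell$. The expected total is therefore at most
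\[
\frac{B\ell}{\log r}\Big(c_H\int A\,dF+\frac C\eta+o(1)\Big)+o(n).
\]
For a good pilot this is at most $(1-C_1\eta)(1+C\eta)n$, because $c_H\ge\eta^{-2}$. Here $C$ does not depend on $C_1$. We fix the absolute constant $C_1$ so that the bound is at most $(1-5\eta)n$, and we take $\eta<1/(2C_1)$.

The cluster lengths are independent and at most $2^{l_1}$, so for a good pilot their sum has variance at most $2^{l_1}n$. By Chebyshev's inequality and Step 1, the screening is abandoned with probability $O((\log n)^{-1/2})$.

\emph{Step 5: conclusion.} The pilot uses $o(n)$ subjects, so the design never exceeds $n$. The reserve estimator is independent of the pilot and the screening. It therefore adds $O(Q\sqrt{\log n}/n)=o(\log n/n)$ to the risk. By \eqref{dec}, Lemma~\ref{planned} and Step 3,
\[
\limsup_{n\to\infty}\frac{nR_{n,1}}{\log n}\le(1+C\eta)\frac{c_*}3 .
\]
Let $\eta\to0$.
\end{proof}

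\subsection{Several inspections}

\begin{proof}[Proof of Theorem~\ref{two}]
For the lower bound, let $S_1\equiv p$ and $S_2\equiv0$ on $[0,1]$. Then $\Delta=p$, and each subject reveals at most one Bernoulli$(p)$ variable.

For the upper bound we may take $n$ so large that all $n_j2^{-h}\ge1$. The design of Section~\ref{sec:two} uses at most
\[
2\sum_j(j+1)n_j\le\frac n{12}(1-2^{-1/2})^{-2}\le n
\]
subjects. Condition on the grids. The fraction for a block of level $h$ and probability $p$ has variance at most $2^{h+1}p/n_j$, and it is used for at most $2^{j-h}$ points of $\mathcal G_j$. In each group, the block probabilities of one level sum to at most $1$. Hence
\begin{equation}\label{tree}
2^{-j}E\sum_{t\in\mathcal G_j}\{\hat f_j(t)-f(t)\}^2\le\sigma_j^2:=\frac{4(j+1)}{n_j}.
\end{equation}
Let $d_j=|\hat f_j|-|f|$. The $j$th bracket in \eqref{est2} differs from $A_j(f)-A_{j-1}(f)$ by
\[
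2^{-j}\sum_{\{t,t'\}}\pm\{d_j(t)-d_j(t')\},
\]
where the sum runs over the pairs in $\mathcal G_j$. Given $\mathcal G_j$ and $\hat f_j$, the signs are independent and fair. By \eqref{tree}, the second moment is at most $2^{1-j}\sigma_j^2$. The same bound holds for $A_0(\hat f_0)-A_0(f)$. Bounded variation gives $|A_J(f)-\Delta|\le2^{1-J}$. Therefore
\[
\{E(\hat\Delta-\Delta)^2\}^{1/2}\le\frac2{\sqrt n}+\frac C{\sqrt n}\sum_{j\ge0}\sqrt{j+1}\;2^{-j/4}\le\frac C{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{curve}]
For (b), use only the grid $\mathcal G_J$, with $n_J$ replaced by $n/(2J+2)$, and extend $\hat f_J$ as a step function. The claim follows from \eqref{tree} and bounded variation.

For (a), redefine $J=\lfloor\frac14\log_2n\rfloor$ and let $\vartheta=2^{-J-3}$. For $0\le j<J$, let $\tau_{ji}$ be the symmetric tent of height $1$ on the $i$th dyadic interval of length $2^{-j}$. On $[0,1]$ put
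\[
S_2(t)=1-t/2,\qquad S_1=S_2+f_\theta,\qquad f_\theta=\sum_{j,i}\theta_{ji}\tau_{ji}.
\]
Let the $\theta_{ji}$ be independent with density $\vartheta^{-1}\cos^2(\pi\theta/(2\vartheta))$ on $[-\vartheta,\vartheta]$. Then $|f_\theta'|\le1/4$, so the event density in group 1 is at least $1/4$ on $[0,1]$.

For a non-dyadic $t$, let $\mathbf e_t$ be the indicator vector of the $J$ tents whose intervals contain $t$, and let $g_t$ be the sum of these tents. Fix $0\le s<s'\le1$. The contribution of level $j$ to $g_t(s')-g_t(s)$ is at most $\min\{1,2^{j+1}(s'-s)\}$ in modulus. It vanishes for all $t$ outside a set of measure $2^{1-j}$. Minkowski's inequality gives
\begin{equation}\label{incr}
\int_0^1\{g_t(s')-g_t(s)\}^2dt\le\Big(\sum_j2^{(1-j)/2}\min\{1,2^{j+1}(s'-s)\}\Big)^2\le C(s'-s).
\end{equation}
The inspections of one subject cut $[0,1]$ into at most $k+1$ intervals $(s,s']$. Since $g_t(0)=g_t(1)=0$, the subject's Fisher information in direction $\mathbf e_t$ is at most $4\sum\{g_t(s')-g_t(s)\}^2/(s'-s)$. By \eqref{incr}, its integral over $t$ is at most $Ck$, whatever the inspection times. Conditional informations add along a sequential design.

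Let $p(\theta,y)$ be the joint density of the parameter and the data, including the randomization. Let $\mathcal I_t$ be the second moment of the derivative of $\log p$ in direction $\mathbf e_t$. We have shown that
\[
\int_0^1\mathcal I_t\,dt\le Ckn+J\pi^2/\vartheta^2\le Ckn .
\]
For $\delta=\mathcal I_t^{-1/2}$, the densities $p(\theta,y)$ and $p(\theta+\delta\mathbf e_t,y)$ differ by at most $\frac12\delta\sqrt{\mathcal I_t}=\frac12$ in total variation. Let $Z=\hat f(t)-f_\theta(t)$ and $d=\delta g_t(t)$. The law of $Z$ under the second density is that of $Z+d$ under the first. The events $\{|Z|<d/2\}$ and $\{|Z+d|<d/2\}$ are disjoint, so $P(|Z|<d/2)\le3/4$. Hence
\[
E|Z|\ge\frac{g_t(t)}{8\sqrt{\mathcal I_t}} .
\]
The function $t\mapsto g_t(t)$ is bounded by $J$ and has integral $J/2$, so it is at least $J/4$ on a set of measure at least $1/3$. By Markov's inequality, $\mathcal I_t\le Ckn$ outside a set of measure $1/6$. Integration over $t$ completes the proof.
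\end{proof}

\subsection{Equivalence tests}

\begin{proof}[Proof of Theorem~\ref{test}]
Take an estimator with worst-case risk at most $R=2R_{n,k}$, and reject if $\hat\Delta\le\varepsilon-\sqrt{R/\alpha}$. By Chebyshev's inequality the level is at most $\alpha$, and the power is at least $\beta$ whenever $\Delta\le\varepsilon-\sqrt{R/\alpha}-\sqrt{R/(1-\beta)}$. This gives both upper bounds. For the lower bound in (b), compare $p=\varepsilon$ with $p=\varepsilon-\delta/\sqrt n$, for small $\delta$, in the Bernoulli submodel from the proof of Theorem~\ref{two}.

For the lower bound in (a), use the construction in the proof of Theorem~\ref{local} with $\kappa=(1-\varepsilon)/3$ and $I=[1-\kappa,1]$. On $I$, let both curves fall linearly from $\kappa$ to $\kappa/2$. Before $I$, let $S_1^0=1$ and $S_2^0=p\in[\kappa,1]$. Then $\Delta^0$ ranges over $[0,(1-\kappa)^2]$, which contains $\varepsilon$ in its interior. For large $n$, choose $p$ so that $\Delta^0+\gamma\int|x|\,d\mu=\varepsilon$.

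Let $\theta_1=\delta\sqrt{\log n/n}$. By \eqref{target}, with probability tending to one, $\Delta\ge\varepsilon$ under $\theta_1$ and $\Delta\le\varepsilon-\gamma\theta_1/2$ under $-\theta_1$. The total variation distance between the two laws of the data is at most $\theta_1$ times the square root of the maximal Fisher information. By Lemma~\ref{info}, it is at most $C\delta$. If $\rho_{n,1}<\gamma\theta_1/2$, it follows that $\beta\le\alpha+C\delta+o(1)$. This is false for small $\delta$ and large $n$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bastian, P., Dette, H., Koletzko, L. and M\"ollenhoff, K. (2024). Comparing regression curves: an $L^1$-point of view. \emph{Ann. Inst. Statist. Math.} 76.

Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp.} 2.

Bujok, K., Hambly, B. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodol. Comput. Appl. Probab.} 17.

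Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. (2010). Differential privacy under continual observation. \emph{Proc. STOC}.

Eaton, M. (1970). A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41.

Giles, M. (2015). Multilevel Monte Carlo methods. \emph{Acta Numer.} 24.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Girshick, M., Mosteller, F. and Savage, L. (1946). Unbiased estimates for certain binomial sampling problems with applications. \emph{Ann. Math. Statist.} 17.

Groeneboom, P. and Wellner, J. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.

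Haji-Ali, A.-L. and Spence, J. (2023). Nested multilevel Monte Carlo with biased and antithetic sampling. arXiv:2308.07835.

Lee, J. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. SODA}.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Lin, X. and Xu, Q. (2010). A new method for the comparison of survival distributions. \emph{Pharm. Stat.} 9.

Liu, T., Ditzhaus, M. and Xu, J. (2020). A resampling-based test for two crossing survival curves. \emph{Pharm. Stat.} 19.

Mack, S., M\"ollenhoff, K. and Dobler, D. (2026). A Better Comparison under right-censoring: ABC statistic for equivalence testing and quantification. arXiv:2606.03415.

Shepp, L. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38.

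Wang, Y., Baharav, T., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

\emph{Where curvature matters in adaptive estimation of nested expectations}. Preprint, arXiv:2612.50848.
\par}

\end{document}
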